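\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cE}{\mathcal{E}}
\begin{document}

\title{Near-Optimal Policy Regret for Fair Client Selection\\ in Federated Learning with Cold Starts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Federated Learning (FL), a server picks $m$ of $N$ clients in each round, waits for the slowest, and owes every client a fixed share of the rounds. A client left out of the previous round pays a cold start, so each decision changes the next round's contexts. Huang et al. bounded the time-average regret in this model by $O(N/V)$ plus a learning term, where $V$ is a control parameter. Their benchmark is charged the learner's cold starts, and their fairness guarantee is asymptotic. In this paper we compete with the true optimum of the long-term problem, which pays its own cold starts. Our scheme has time-average regret $\tilde O(\sqrt{N/T})$, and no client falls more than $\tilde O(\sqrt{mNT})$ rounds behind its share. The regret is minimax optimal up to a logarithmic factor for $m\le N/2$, although the underlying control problem has exponentially many states. The laws of availability, contexts and noise are unknown, and neither strict feasibility nor mixing is assumed. The scheme takes exponential time, and we show that no polynomial-time scheme has such a guarantee unless $\mathrm{NP}=\mathrm{RP}$.
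\end{abstract}

\section{Introduction}
\subsection{Background}
Federated Learning trains a shared model on data that stay with their owners. Bandwidth limits how many clients can take part in a round, and a synchronous round lasts as long as its slowest participant. Favoring fast clients shortens the rounds but leaves the data of the others unused. Huang et al.~\cite{huang} expressed this conflict as a long-term problem: minimize the average model exchange time while selecting every client in at least a fraction $\beta$ of the rounds. The main theorem for their algorithm RBCS-F~\cite[Theorem~3]{huang} states a time-average regret of at most
\begin{equation}\label{old}
\frac{N(1+\beta^2)}{2V}+O\!\left(\frac{\log T}{\sqrt T}\right).
\end{equation}
A companion theorem gives fairness as $T\to\infty$ for each fixed $V$.

\subsection{Motivations}
One of the three context features in~\cite{huang} records whether a client took part in the previous round. If it did not, it must reload its data. The regret in (\ref{old}), however, evaluates the optimal policy on the exchange times generated by the \emph{learner's} history. It therefore does not measure the distance from the optimum of the long-term problem.

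The difference can be large. Take $m=1$, $\beta=0$ and two clients. The first always needs time $1/2$. The second needs time $1$ when cold and $0$ when warm. Even given the exact coefficients, the selection rule of RBCS-F picks the first client forever, for every $V>0$. Its average time is $1/2$ and the optimum is $0$, yet its regret in the sense of (\ref{old}) is negative.

Measured against the true optimum, the task is a constrained Markov decision process (MDP) whose state is the previously selected set. There are at least $\binom Nm$ states. Good policies may mix arbitrarily slowly, and no stationary policy need be optimal. We ask whether this task can be learned at the same rate as an ordinary $N$-armed bandit.

\subsection{Contributions}
\begin{enumerate}
\item We give a scheme whose time-average regret against the true optimum is $\tilde O(\sqrt{N/T})$, with participation deficit $\tilde O(\sqrt{mNT})$ (Theorem~\ref{main}). The regret has no non-vanishing term, and every feasible $\beta$ is allowed.
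\item The guarantee covers the expected \emph{realized} duration of a round under unknown noise laws. The proof of (\ref{old}) replaces this duration by the largest mean exchange time, which we cover as well.
\item Our main tool is a coupling that gives the participation counts of a Markov policy the same law as under independent draws. It departs from the policy in only a square-root number of rounds, regardless of mixing (Lemma~\ref{trial}).
\item We show that the regret is optimal up to a logarithmic factor, that the exponent of $T$ in the deficit is optimal at this regret, and that polynomial running time is impossible unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{lower}).
\end{enumerate}
To our knowledge, these are the first square-root bounds on regret and deficit for this problem that are polynomial in $N$.

\section{Related Works}
Li et al.~\cite{li} used virtual queues for fair sleeping bandits, and the first term of (\ref{old}) has the same origin as theirs. Liu et al.~\cite{liu} obtained $\tilde O(\sqrt T)$ cumulative regret and eventually zero violation for linear bandits with a known Slater constant. Recent work removes strict feasibility in online convex optimization~\cite{yulee} and in stochastic contextual bandits~\cite{opalp}, or allows adversarial contexts~\cite{sarkar}. In all these results the benchmark faces the same contexts as the learner. None bounds policy regret in the sense of~\cite{arora}. Steiger et al.~\cite{steiger} combine selection constraints with switching costs through a block-based algorithm. Holding a set fixed over a block does not suffice here, since the optimum may react to every new context.

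The closest general results concern average-reward constrained MDPs. Chen et al.~\cite{chen} obtain $\tilde O(\sqrt T)$ regret and violation in weakly communicating tabular models with an inefficient algorithm, and Yu et al.~\cite{yubae} address the efficient version by state augmentation. Bounds for general tabular models must grow polynomially with the number of states~\cite{jaksch}, which here is exponential in $m$. Exogenous inputs have been exploited in episodic MDPs~\cite{maran} and in metrical task systems~\cite{coester}, without participation constraints. For the expected maximum in unconstrained semi-bandits, see~\cite{sdcb,merlis,hughuge}. The last two give rates without a polynomial factor in $m$.

Several of our tools are borrowed. Confidence ellipsoids and rare updates are from~\cite{abbasi}. Solving a program that includes the current input and then using exchangeability follows Kesselheim et al.~\cite{krtv}. Soloff et al.~\cite{soloff} proved that averaging over subsamples gives stability in total variation, and we reprove the case we need. The argument over prefixes in Lemma~\ref{pools} is due to Aden-Ali et al.~\cite{adenali}. Our coupling was suggested by velocity resampling in event-chain Monte Carlo~\cite{michel}, and its cost is bounded through entropy increments, as in the theory of random walks~\cite{kv}.

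\section{Preliminaries on FL}
We use the synchronous protocol of~\cite{huang}. Round $t$ has four stages.
\begin{enumerate}
\item The server learns which clients are available, together with side information such as CPU share and bandwidth. We call this report the \emph{input} $\omega_t$.
\item It selects a set $S_t$ of available clients.
\item Each $n\in S_t$ trains and uploads, and the server observes its exchange time $\tau_{t,n}$.
\item The server aggregates the models once the last one arrives.
\end{enumerate}

\section{Problem Formulation}
We state the model and the long-term problem, reduce the problem to a linear program on a sample of inputs, and then estimate the costs.

Let $\mathcal N=\{1,\dots,N\}$ and $x_{t,n}=\mathbf 1\{n\in S_t\}$. Fix a horizon $T$ and $\delta\in(0,1)$. With $d$ the context dimension, put
\[
\iota=\ln(200NdT/\delta).
\]
All functions are measurable, $O(\cdot)$ hides only absolute constants, and $\TV$ denotes total variation distance.

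\subsection{Assumptions on the System Model}
\subsubsection{Availability and Selection}
The inputs are i.i.d. vectors with an unknown law, and $\omega_t$ is independent of everything before round $t$. Within a round, clients may be arbitrarily dependent. The admissible family $\mathcal C(\omega)$ consists of the sets of $m$ available clients, or of the single set of all available clients if there are fewer than $m$. The initial set $S_0$ is arbitrary.

\subsubsection{Model Exchange Time}
The context of client $n$ is $c_{t,n}=c_n(\omega_t,S_{t-1})\in\mathbb R^d$ for a known map $c_n$, and
\[
\tau_{t,n}=c_{t,n}^\top\theta_n^*+\epsilon_{t,n}
\]
with $\theta_n^*$ unknown. In~\cite{huang}, $d=3$ and $S_{t-1}$ enters through the cold-start indicator. We choose units so that $\|c_n\|_2\le1$ and $\|\theta_n^*\|_2\le 1$.

Let $f(\omega,U,S)\in[0,1]$ be the cost of selecting $S$ after $U$, where the empty set costs $0$. We treat two cases.
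\begin{itemize}
\item[(A)] The noise variables are independent of each other and of the inputs. Those of client $n$ have a fixed unknown law with mean zero. Exchange times lie in $[0,1]$ for every context. The cost is
$f(\omega,U,S)=\E\max_{n\in S}\{c_n(\omega,U)^\top\theta_n^*+\epsilon_n\}$.
\item[(B)] Each $\epsilon_{t,n}$ is only assumed $1$-sub-Gaussian given the history up to the choice of $S_t$. Mean times lie in $[0,1]$. The cost is
$f(\omega,U,S)=\max_{n\in S}c_n(\omega,U)^\top\theta_n^*$.
\end{itemize}

\subsubsection{Long-Term Fairness}
A policy may be randomized and history dependent, and may know the model, but it cannot see the future. It is \emph{fair} if
\[
\liminf_{t\to\infty}\frac1t\sum_{s\le t}\E x_{s,n}\ge\beta\qquad\text{for all }n\in\mathcal N .
\]
We assume that a fair policy exists.

\subsection{The Long-Term Optimization Problem}
Our benchmark is the value of the problem posed in~\cite{huang}, with every policy charged for its own cold starts:
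\[
\textit{(P1)}:\qquad \OPT=\inf_{\text{fair policies}}\ \limsup_{t\to\infty}\frac1t\sum_{s\le t}\E f(\omega_s,S_{s-1},S_s).
\]
For the analysis only, fix a fair policy $(S_s^*)$ whose cost is at most $\OPT+1/T$. For a bounded deterministic function $g$ define
\[
\Lambda(g)=\liminf_{t\to\infty}\frac1t\sum_{s\le t}\E g(\omega_s,S^*_{s-1},S^*_s).
\]
The functional $\Lambda$ is monotone and commutes with increasing affine maps. Also,
\begin{equation}\label{super}
\Lambda(g)+\Lambda(g')\le\Lambda(g+g'),\qquad \Lambda(f)\le\OPT+1/T .
\end{equation}
For a random function $g$, $\Lambda(g)$ means this functional evaluated at the realized function.

\subsection{Transformation to a Sampled Program}
Let $k=b\ell\le T$, where the positive integers $b,\ell$ are chosen later. A \emph{bag} $J$ is a multiset of $k$ inputs. A \emph{plan} for $J$ is a joint law of a triple $(\xi,U,S)$ with the following properties:
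\begin{itemize}
\item $\xi$ is uniform on $J$, and $S\in\mathcal C(\xi)$;
\item $U\subseteq\mathcal N$ is independent of $\xi$;
\item $U$ and $S$ have the same law.
\end{itemize}
The plans form a polytope. It is nonempty, since any selection rule started from one of its stationary laws gives a plan. For a cost function $g$ with values in $[0,1]$, consider
\[
\textit{(P2)}:\qquad \min_{\text{plans}}\ \E g(\xi,U,S)\quad\text{s.t.}\quad \Prob(n\in S)\ge\beta-3/\sqrt\ell\quad\text{for all }n .
\]
If \textit{P2} is infeasible, drop the participation constraints. Choose a solution by a fixed measurable rule that ignores the order of the bag. Call it the plan of $J$, and write $\mu_J$ for its common law of $U$ and $S$.

\begin{lemma}\label{bags}
Fix $g$, and let $J$ consist of $k$ independent inputs. With probability at least $1-e^{N\iota-b/2}$, P2 is feasible and has value at most $\Lambda(g)+3/\sqrt\ell$.
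\end{lemma}
\begin{proof} See Appendix~\ref{app:bags}. \end{proof}

\subsection{Estimation of Model Exchange Time}
After $t$ rounds, let $p_{t,n}=\sum_{s\le t}x_{s,n}$ and
\[
H_{t,n}=I+\sum_{s\le t}x_{s,n}c_{s,n}c_{s,n}^\top,\qquad
\hat\theta_{t,n}=H_{t,n}^{-1}\sum_{s\le t}x_{s,n}\tau_{s,n}c_{s,n}.
\]
Define $\hat f_t$ by substituting $\hat\theta_{t,n}$ for $\theta_n^*$ in $f$ and clipping the result to $[0,1]$. In case (A), also replace the noise law of client $n$ by the empirical law of its residuals $\tau_{s,n}-c_{s,n}^\top\hat\theta_{t,n}$, or by zero if it has none. With $\alpha=3\sqrt{d\iota}$ and $\|c\|_M^2=c^\top Mc$, define the width
\begin{equation}\label{width}
w_t(\omega,U,S)=\min\Bigg\{1,\ 4\alpha\sqrt{\sum_{n\in S}\Big(\|c_n(\omega,U)\|^2_{H_{t,n}^{-1}}+\frac1{1+p_{t,n}}\Big)}\Bigg\}.
\end{equation}
It is nonincreasing in $t$.

The width is a $4\alpha$-Lipschitz function, in Euclidean norm, of the entries of the matrices $H_{t,n}^{-1/2}$ and the numbers $(1+p_{t,n})^{-1/2}$. These are $N(d^2+1)$ parameters in $[-1,1]$. Placing them on a grid gives a fixed family $\mathcal B$ of $[0,1]$-valued functions with $\ln|\mathcal B|=O(Nd^2\iota)$, such that every possible width $w$ has a \emph{rounding} $w'\in\mathcal B$ satisfying $w\le w'\le w+1/T$.

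The \emph{bonus} $\tilde w_t$ is a rarely updated rounding of the width. Before round $t$ we refresh it if $t=1$, or if $(1+p_{t-1,n})\det H_{t-1,n}$ has more than doubled for some $n$ since the last refresh. A refresh sets $\tilde w_t$ to the rounding of $w_{t-1}$. Otherwise $\tilde w_t=\tilde w_{t-1}$.

\begin{lemma}\label{conf}
With probability at least $1-\delta/2$, we have $|\hat f_t-f|\le w_t$ pointwise for all $t\le T$. On every sample path, $\tilde w_t\ge w_{t-1}$, the bonus changes at most $3Nd\iota$ times, and
\[
\sum_{s\le t}\tilde w_s(\omega_s,S_{s-1},S_s)=O(d\iota\sqrt{Nt})\qquad(t\le T).
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:conf}. \end{proof}

\section{Algorithms and Analysis}
\subsection{Algorithm Design}
Following a plan directly need not give its participation rates, because the induced chain may stay in one part of the state space for a long time. We therefore work in \emph{trials} of at most $\ell$ rounds. A trial keeps the selected set nearly independent of a running tally of costs and participation.

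A trial receives a cost function $g$, a parameter $V\ge1$, and a \emph{pool} of $r\ge2k$ old inputs $\xi_1,\dots,\xi_r$. Its own rounds are indexed by $s=r+1,\dots,r+\ell$ and have inputs $\xi_s$. Let $\cE_s$ be the collection $\xi_1,\dots,\xi_s$ with its order forgotten. We use the following quantities.
\begin{itemize}
\item $\mu_s$, $\bar g_s$ and $\bar x_s$ are the averages, over all $\binom sk$ bags in $\cE_s$, of the plan's law $\mu_J$, its cost, and its participation vector.
\item $Q_s$ is the following law of $(U,S)$. Choose a uniform bag among those containing the $s$-th input, and draw from its plan conditioned on $\xi=\xi_s$. Its first marginal is $Q_s^U$.
\item The tally starts at a standard Gaussian vector $Y_r\in\mathbb R^{N+1}$. With $\mathbf 1_S$ the indicator vector of $S$, it evolves by
\begin{equation}\label{tally}
Y_s=Y_{s-1}+y_s,\qquad
y_s=\frac1{\sqrt\ell}\Big(g(\xi_s,U_s,S_s)-\bar g_s,\ \frac{\mathbf 1_{S_s}-\bar x_s}{V}\Big).
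\end{equation}
\end{itemize}
The \emph{ideal run} draws the pairs $(U_s,S_s)\sim Q_s$ independently given the inputs, as if the previous set could be chosen freely. Let $\rho_s(\cdot\mid\cE_s,y)$ be the conditional law of $S_s$ given $Y_s=y$ in the ideal run, when the members of $\cE_s$ arrive in uniformly random order. This is a ratio of finite Gaussian mixtures and involves no unknown quantity.

The real run is Algorithm~\ref{alg:trial}. A \emph{mismatch} is a step $s>r+1$ with $U_s\ne S_{s-1}$. The trial uses its pool only as a multiset.

\begin{algorithm}[ht]
\caption{One trial}\label{alg:trial}
\begin{algorithmic}[1]
\REQUIRE cost $g$; pool $\xi_1,\dots,\xi_r$; parameters $k,\ell,V$
\STATE Draw $Y_r$ from the standard Gaussian law
\FOR{$s=r+1,\dots,r+\ell$}
\STATE Observe $\xi_s$
\IF{$s=r+1$}
\STATE Draw $U_s\sim Q_s^U$
\ELSE
\STATE Let $\rho=\rho_{s-1}(\cdot\mid\cE_{s-1},Y_{s-1})$
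\STATE With probability $\min\{1,Q_s^U(S_{s-1})/\rho(S_{s-1})\}$ set $U_s=S_{s-1}$; otherwise draw $U_s$ with probability proportional to $[Q_s^U-\rho]^+$
\ENDIF
\STATE Select $S_s\sim Q_s(\cdot\mid U_s)$ and update $Y_s$ by (\ref{tally})
\STATE \textbf{Fail} and stop if $\|Y_s-Y_r\|_\infty>4\sqrt\iota$, or if there have been more than $40\sqrt\ell\,(1+\sqrt m/V)$ mismatches
\ENDFOR
\end{algorithmic}
\end{algorithm}

The full scheme, Coupling Based Client Selection with Fairness (CBCS-F), is Algorithm~\ref{alg:main}. Put
\[
b=\big\lceil13(\ln|\mathcal B|+Nd\iota)\big\rceil=O(Nd^2\iota),\qquad t_j=3b\,2^j\quad(j\ge0).
\]
Epoch $j\ge1$ consists of the rounds $t_j<t\le t_{j+1}$ and uses $\ell=2^{j-1}$ and $k=b\ell$. Its \emph{window} is the list of the $3k$ inputs of rounds $t_{j-1}+1,\dots,t_j$. For $0\le i<b$, its $i$-th pool consists of the first $2k+i\ell$ inputs of the window. In round $t$ of this epoch the cost function is
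\begin{equation}\label{surrogate}
g_t=\frac{8+\bar f_t}{10}\in[0,1],\qquad \bar f_t=\hat f_{t_{j-1}}+w_{t_{j-1}}-8\tilde w_t .
\end{equation}
The estimate in (\ref{surrogate}) is frozen before the window begins, so it is independent of the pools. Only the bonus changes during the epoch. The factor $8$ makes the bonus of earlier rounds pay for the error of the frozen estimate.

\begin{algorithm}[ht]
\caption{CBCS-F}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $T,\delta,\beta$ and $V\ge1$
\STATE Select arbitrary admissible sets in rounds $1,\dots,t_1$
\FOR{epochs $j=1,2,\dots$, stopping after round $T$}
\WHILE{the epoch has rounds left}
\STATE Let $t$ be the next round, and draw $i$ uniformly from $\{0,\dots,b-1\}$
\STATE Run Algorithm~\ref{alg:trial} with cost $g_t$ and the $i$-th pool until it finishes, it fails, the bonus changes, or the epoch ends
\ENDWHILE
\ENDFOR
\end{algorithmic}
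\end{algorithm}

\subsection{Theoretical Analysis}
\subsubsection{Regret and Fairness Guarantee}
\begin{definition}
The time-average policy regret and the participation deficit are
\[
R(t)=\frac1t\sum_{s\le t}f(\omega_s,S_{s-1},S_s)-\OPT,\qquad
D(t)=\max_{n}\Big(\beta t-\sum_{s\le t}x_{s,n}\Big).
\]
\end{definition}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, in either case (A) or (B) and for any $V\ge1$, CBCS-F satisfies the following with probability at least $1-\delta$. For all $t\le T$,
\[
R(t)\le C\,d\iota\Big(1+\frac{\sqrt m}{V}\Big)\sqrt{\frac Nt},\qquad
D(t)\le C\,V d\iota\sqrt{Nt}.
\]
In particular, $V=\sqrt m$ gives $R(t)=O(d\iota\sqrt{N/t})$ and $D(t)=O(d\iota\sqrt{mNt})$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

The stopping rule limits the loss of every trial on every sample path, so the main task is to show that few trials fail. The next lemma does so for a fixed cost function. The one after it allows the cost function to depend on the pool.

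\begin{lemma}\label{trial}
Fix $g$ and any $r+\ell$ inputs, with $r\ge2k$. Put the inputs in uniformly random order and use the first $r$ as the pool. Then Algorithm~\ref{alg:trial} fails with probability at most $1/10$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:trial}. \end{proof}

\begin{lemma}\label{pools}
Fix a finite family $\mathcal G$ of cost functions. With probability at least $1-2|\mathcal G|e^{-0.08b}$, the window has the following property. For every $g\in\mathcal G$, a trial with a uniformly chosen pool and fresh inputs fails with conditional probability at most $1/2$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:pools}. \end{proof}

\begin{remark}
Restart CBCS-F with horizons $2^q$ and confidence levels $4^{-q}$ for $q=1,2,\dots$. Summing the bounds shows that the expected cumulative regret and deficit are $\tilde O(\sqrt t)$ for all $t$. The resulting policy is fair and attains the infimum in \textit{P1}.
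\end{remark}

\subsubsection{Impact of $V$}
In (\ref{old}), every fixed $V$ leaves a constant term. In Theorem~\ref{main} the regret vanishes for every $V$, and the choice of $V\in[1,\sqrt m]$ only moves a factor $\sqrt m$ between the two bounds.

If the rate $\beta+\zeta$ is feasible, the usual tightening~\cite{liu} removes the final deficit. Suppose $\Delta=CVd\iota\sqrt{N/T}\le\zeta$, and run the scheme with target $\beta+\Delta$. Then $D(T)\le0$ on the event of the theorem. The regret bound grows by at most $\Delta/\zeta$, since the benchmark can follow a $(\beta+\zeta)$-fair policy with probability $\Delta/\zeta$.

\section{Lower Bounds}
\begin{theorem}\label{lower}
The following hold in both cases (A) and (B).
\begin{enumerate}
\item[(a)] Let $1\le m<N$ and $T\ge N-m$. Every algorithm has $\E R(T)\ge\frac1{24}\sqrt{(N-m)/T}$ on some instance with $d=1$ and $\beta=0$.
\item[(b)] There is a deterministic instance with two clients on which every selection sequence satisfies $R(T)\cdot\max_{t\le T}D(t)\ge1/4$.
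\item[(c)] Let $a>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time $\mathrm{poly}(N,T)$ guarantees $\E R(T)\le\mathrm{poly}(N)\,T^{-a}$, even when $d=2$ and the model is known.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

Part (a) is a standard testing argument. It matches Theorem~\ref{main} up to the factor $\iota$ when $d$ is fixed and $m\le N/2$. It also shows that the learning term of (\ref{old}) cannot be free of $N$ for large $V$. The proof in~\cite{huang} applies a one-client potential bound to a client that changes from round to round, and summing over clients restores a factor $\sqrt N$. By part (b), regret $\tilde O(1/\sqrt T)$ forces a deficit of order $\sqrt T$, up to logarithms, at some time.

\section{Conclusion and Future Prospect}
We have shown that fair client selection with cold starts can be learned, against its true optimum, at the rate of an $N$-armed bandit and with a square-root participation deficit. The result is statistical. As written, CBCS-F takes time exponential in both $N$ and $T$, and Theorem~\ref{lower}(c) leaves room for an implementation that is polynomial in $T$ for fixed $N$. We have not determined the best dependence of the deficit on $N$ and $m$. Inputs that are correlated over time also remain open.

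\appendices
\section{Proof of Lemma~\ref{bags}}\label{app:bags}
For a probability vector $\lambda=(\lambda_0,\dots,\lambda_N)$, put
\[
\phi_\lambda(\omega,U,S)=\lambda_0\big(g(\omega,U,S)-\Lambda(g)\big)+\sum_{n}\lambda_n\big(\beta-\mathbf 1\{n\in S\}\big).
\]
Its values lie in an interval of length one. Since $(S_s^*)$ is fair, $\Lambda(\phi_\lambda)\le0$.

Let $\gamma=1-1/k$, and let $W$ be the unique solution of the discounted equation
\[
W(U)=\E_\omega\min_{S\in\mathcal C(\omega)}\{\phi_\lambda(\omega,U,S)+\gamma W(S)\}.
\]
The set $U$ enters the right side only through $\phi_\lambda$, so $\max W-\min W\le1$. Since $\omega_s$ is independent of $S^*_{s-1}$,
\[
\E\phi_\lambda(\omega_s,S^*_{s-1},S^*_s)\ge \E W(S^*_{s-1})-\gamma\E W(S^*_s).
\]
Averaging over $s$ gives $(1-\gamma)\min W\le\Lambda(\phi_\lambda)\le0$. Hence $(1-\gamma)W(U)\le1/k$ for all $U$.

Define
\[
\psi(\omega,U)=\min_{S\in\mathcal C(\omega)}\{\phi_\lambda(\omega,U,S)+\gamma W(S)\}-\gamma W(U).
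\]
For fixed $U$, it has mean $(1-\gamma)W(U)\le1/k$ and its range has length at most $2$. By Hoeffding's inequality, its average over $J$ exceeds $1/k+1/\sqrt\ell$ with probability at most $e^{-k/(2\ell)}=e^{-b/2}$. Take a union bound over all $U$ and all $\lambda$ whose coordinates are multiples of $1/(k(N+1))$. There are at most $2^N(k(N+1)+1)^N\le e^{N\iota}$ such pairs.

Suppose that none of these deviations occurs, and fix $\lambda$ on the grid. The minimizing rule in $\psi$, driven by uniform inputs from $J$, defines a finite Markov chain. Any stationary law of this chain gives a plan. Under that plan $\E W(S)=\E W(U)$, so
\[
\E\phi_\lambda=\E\psi\le1/k+1/\sqrt\ell .
\]
Every probability vector is within $1/k$ of the grid in the $1$-norm, and the coefficient of each $\lambda_i$ in $\phi_\lambda$ lies in $[-1,1]$. Thus for every $\lambda$ some plan has $\E\phi_\lambda\le 2/k+1/\sqrt\ell\le3/\sqrt\ell$.

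The quantity $\E\phi_\lambda$ is bilinear in $\lambda$ and the plan. By the minimax theorem, a single plan satisfies the bound for all $\lambda$. Taking $\lambda$ to be each unit vector proves the lemma. \qed

\section{Proof of Lemma~\ref{conf}}\label{app:conf}
\emph{Coefficients.} In both cases the noise is conditionally $1$-sub-Gaussian. By~\cite[Theorem~2]{abbasi}, for each $n$, with probability at least $1-\delta_0$ and for all $t$,
\[
\|\hat\theta_{t,n}-\theta^*_n\|_{H_{t,n}}\le\sqrt{2\ln(1/\delta_0)+\ln\det H_{t,n}}+1 .
\]
Take $\delta_0=\delta/(10N)$. Since $\det H_{t,n}\le(1+T)^d$, the right side is at most $\alpha$. Replacing $\hat\theta_{t,n}$ by $\theta_n^*$ therefore changes a maximum over $S$ by at most $\alpha\max_{n\in S}\|c_n\|_{H_{t,n}^{-1}}$. This settles case (B).

\emph{Noise laws.} For case (A) we use a bound of Berk--Jones type~\cite{berk}. Let $\hat\Gamma$ be the empirical distribution function of $p$ independent samples from $\Gamma$, and let $\kl$ be the Bernoulli relative entropy. Then, for $z>0$,
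\begin{equation}\label{bj}
\Prob\Big(\sup_u p\,\kl(\hat\Gamma(u),\Gamma(u))>z\Big)\le2p\,e^{-z}.
\end{equation}
By the quantile transform, it suffices to prove this for uniform samples. For $1\le i\le p$, let $u_i<i/p$ solve $p\,\kl(i/p,u_i)=z$. A violation at a point $u<\hat\Gamma(u)=i/p$ has $u<u_i$, and so implies $\hat\Gamma(u_i)\ge i/p$. By Chernoff's bound this has probability at most $e^{-z}$. Violations with $u>\hat\Gamma(u)$ are symmetric, which gives (\ref{bj}).

Each selection precedes the noise of its round, so the successive noise values of a client in the rounds where it is selected are i.i.d. Apply (\ref{bj}) to them with $z=2\iota$, for all $n$ and $p\le T$. The total failure probability is at most $2NT^2e^{-2\iota}\le\delta/10$.

Fix $t$ and $(\omega,U,S)$, and drop the index $t$. If $p_n=0$ for some $n\in S$, then $w=1$ and there is nothing to prove. Otherwise put $\sigma^2=\sum_{n\in S}1/p_n$. After correcting the means as above, make two further replacements.

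First, replace each residual by the true noise of the same observation. For client $n$, the mean square of this change is at most $\|\hat\theta_n-\theta^*_n\|^2_{H_n}/p_n\le\alpha^2/p_n$. Bounding a maximum by a Euclidean norm shows that the expected maximum changes by at most $\alpha\sigma$.

Second, replace each empirical noise law $\hat\Gamma_n$ by the true law $\Gamma_n$. With $a_n=c_n^\top\theta_n^*$, the change is at most
\[
\int_0^1\Big|\prod_{n\in S}\hat\Gamma_n(u-a_n)-\prod_{n\in S}\Gamma_n(u-a_n)\Big|\,du
\le\sqrt{\frac12\sum_{n\in S}\frac{2\iota}{p_n}}=\sqrt\iota\,\sigma ,
\]
by Pinsker's inequality for products of Bernoulli laws. Since $1/p_n\le2/(1+p_n)$, the three changes add up to at most the second term in (\ref{width}). After clipping, $|\hat f-f|\le w$.

\emph{The bonus.} Widths are nonincreasing, so $\tilde w_t\ge w_{t-1}$. Between consecutive refreshes, the sum $\sum_n\log_2((1+p_{t,n})\det H_{t,n})$ grows by more than one. It never exceeds $N(d+1)\log_2(1+T)\le3Nd\iota$, which bounds the number of changes.

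If $H\succeq H'\succ0$ and $\det H\le2\det H'$, then $H\preceq2H'$. Hence $\tilde w_t\le\sqrt2\,w_{t-1}+1/T$. Using $u\le2\ln(1+u)$ on $[0,1]$ and the matrix determinant lemma, each client satisfies
\[
\sum_{s\le T}x_{s,n}\Big(\|c_{s,n}\|^2_{H_{s-1,n}^{-1}}+\frac1{1+p_{s-1,n}}\Big)\le2\ln\det H_{T,n}+1+\ln T\le3d\iota .
\]
Summing over clients and applying the Cauchy--Schwarz inequality gives
\[
\sum_{s\le t}\tilde w_s(\omega_s,S_{s-1},S_s)\le 4\sqrt2\,\alpha\sqrt{3Nd\iota t}+1=O(d\iota\sqrt{Nt}). \tag*{\qed}
\]

\section{Proof of Lemma~\ref{trial}}\label{app:trial}
Give the inputs distinct labels, so that $\cE_s$ is a random set of labels. Let both runs continue for all $\ell$ steps, ignoring the stopping rule.

Given $\cE_s$, the input $\xi_s$ is uniform on $\cE_s$. Choosing a uniform input and then a uniform bag containing it is the same as choosing a uniform bag and then a uniform member. In the ideal run, therefore,
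\begin{equation}\label{marg}
\text{given }\cE_s:\qquad U_s\sim\mu_s,\qquad S_s\sim\mu_s,\qquad \E[y_s\mid\cE_s]=0 .
\end{equation}

\emph{Step 1: the two runs have the same law at each step.}
We claim that $(\cE_{s-1},\xi_s,Y_{s-1},U_s,S_s)$ has the same law in the real and ideal runs. This holds for $s=r+1$. Suppose it holds at step $s-1$. Then $(\cE_{s-1},Y_{s-1},S_{s-1})$ has the same law in both runs.

Given $\cE_{s-1}$, the next input $\xi_s$ is independent of the order of the earlier inputs and of the earlier random choices. So in the real run, the conditional law of $S_{s-1}$ given $(\cE_{s-1},\xi_s,Y_{s-1})$ is $\rho_{s-1}=\rho_{s-1}(\cdot\mid\cE_{s-1},Y_{s-1})$. Algorithm~\ref{alg:trial} applies the maximal coupling of this law with $Q_s^U$. Hence $(U_s,S_s)$ has conditional law $Q_s$, as in the ideal run, and the claim follows.

Maximality of the coupling also gives, for the real run,
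\begin{equation}\label{split}
\Prob(U_s\ne S_{s-1})\le\E\,\TV(\rho_{s-1},\mu_{s-1})+\E\,\TV(\mu_{s-1},Q_s^U).
\end{equation}
By the claim, the right side and the law of each $Y_s$ can be computed in the ideal run. Steps 2--4 concern that run.

\emph{Step 2: the tally is small.}
Let $\mathcal H_s$ be generated by $\cE_s$ and $(\xi_j,U_j,S_j)_{j>s}$. These $\sigma$-fields decrease with $s$, and $y_s$ is $\mathcal H_{s-1}$-measurable. Given $\cE_s$, the later steps are independent of the first $s$. So (\ref{marg}) gives $\E[y_s\mid\mathcal H_s]=0$, and the $y_s$ are reverse martingale differences. They are independent of $Y_r$.

Bounding variances by second moments gives $\E\|y_s\|_2^2\le(1+m/V^2)/\ell$. By orthogonality,
\begin{equation}\label{second}
\E\|Y_{r+\ell}\|_2^2\le (N+1)+1+m/V^2 .
\end{equation}
Given $\mathcal H_s$, each coordinate of $y_s$ lies in an interval of length at most $1/\sqrt\ell$. By Hoeffding's lemma, each coordinate of $Y_s$ is sub-Gaussian with variance proxy $5/4$. It exceeds $2\sqrt\iota$ in absolute value with probability at most $2e^{-\iota}$. Therefore
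\begin{equation}\label{tail}
\sum_{s=r}^{r+\ell}\Prob\big(\|Y_s\|_\infty>2\sqrt\iota\big)\le2(\ell+1)(N+1)e^{-\iota}\le1/25 .
\end{equation}

\emph{Step 3: the tally says little about the selected set.}
Write $h$ for differential entropy. All entropies below are finite, because the laws are finite Gaussian mixtures. Let $\mathcal I_s$ be the conditional mutual information of $S_s$ and $Y_s$ given $\cE_s$.

The increment $y_s$ is a function of $(\cE_{s-1},\xi_s,U_s,S_s)$, and $(\xi_s,U_s,S_s)$ is independent of $Y_{s-1}$ given $\cE_{s-1}$. Since conditioning reduces entropy,
\[
h(Y_s\mid\cE_s,S_s)\ge h(Y_s\mid\cE_{s-1},\xi_s,U_s,S_s)=h(Y_{s-1}\mid\cE_{s-1}).
\]
Thus $\mathcal I_s\le h(Y_s\mid\cE_s)-h(Y_{s-1}\mid\cE_{s-1})$, and these bounds telescope. Comparison with the standard Gaussian density gives $h(Y)\le\frac{N+1}2\ln(2\pi)+\frac12\E\|Y\|_2^2$, with equality for $Y_r$. By (\ref{second}),
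\[
\sum_s\mathcal I_s\le h(Y_{r+\ell})-h(Y_r)\le\tfrac12(1+m/V^2).
\]
By (\ref{marg}), $\mathcal I_s$ is the expected relative entropy of $\rho_s$ with respect to $\mu_s$. The Pinsker and Cauchy--Schwarz inequalities now give
\begin{equation}\label{first}
\sum_s\E\,\TV(\rho_s,\mu_s)\le\tfrac12\sqrt{\ell(1+m/V^2)}.
\end{equation}

\emph{Step 4: one input moves the averaged plan very little.}
Splitting the bags according to whether they contain $\xi_s$ gives $\mu_s=\frac ksQ_s^U+(1-\frac ks)\mu_{s-1}$. As $s\ge2k$,
\[
\TV(\mu_{s-1},Q_s^U)\le2\,\TV(\mu_s,Q_s^U).
\]
Condition on $\cE_s$. The mean of $\TV(\mu_s,Q_s^U)$ is the distance between the law of $(\xi_s,U_s)$ and the product of its marginals. It therefore equals $\Prob(\xi_s\in A_{U_s})-\E|A_{U_s}|/s$ for some fixed sets $A_U\subseteq\cE_s$, one for each $U\subseteq\mathcal N$.

Let $J$ be the bag used in the draw. Given $J$, the input $\xi_s$ is uniform on $J$ and independent of $U_s$. The last expression is thus
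\[
\E\Big[\frac{|J\cap A_{U_s}|}k-\frac{|A_{U_s}|}s\Big]
\le\E\max_{U\subseteq\mathcal N}\Big[\frac{|J\cap A_U|}k-\frac{|A_U|}s\Big]\le\sqrt{\frac{\ln 2^N}{2k}} .
\]
Here $J$ is a uniform $k$-subset, so each term in the maximum is centered and sub-Gaussian with variance proxy $1/(4k)$, by Hoeffding's bound for sampling without replacement~\cite[Section~6]{hoeffding}. Since $k=b\ell\ge N\ell$, we obtain
\begin{equation}\label{stable}
\E\,\TV(\mu_{s-1},Q_s^U)\le\sqrt{2/\ell}.
\end{equation}

\emph{Step 5: conclusion.}
By (\ref{split}), (\ref{first}) and (\ref{stable}), the expected number of mismatches in the real run is at most $2\sqrt\ell(1+\sqrt m/V)$. By Markov's inequality, the mismatch limit is exceeded with probability at most $1/20$. The bound (\ref{tail}) involves only the law of each single $Y_s$, so it holds in the real run. The total failure probability is at most $1/20+1/25<1/10$. \qed

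\section{Proof of Lemma~\ref{pools}}\label{app:pools}
Fix $g$ and put $r_i=2k+i\ell$. Consider the trial that uses the $i$-th pool and takes the next $\ell$ inputs of the window as its own inputs. Let $X_i\in[0,1]$ be its failure probability over its internal randomness. Let $q_i$ be the conditional mean of $X_i$ given the first $r_i$ inputs. Then $q_i$ is the failure probability of the $i$-th pool on fresh inputs, and we must bound $\frac1b\sum_iq_i$.

Let $\mathcal K_i$ be generated by the multiset of the first $r_{i+1}$ inputs and the ordered list of the later ones. These $\sigma$-fields decrease with $i$. A trial uses its pool only as a multiset, so $X_j$ is $\mathcal K_i$-measurable for $j>i$. Given $\mathcal K_i$, the first $r_{i+1}$ inputs are in uniformly random order. Lemma~\ref{trial} therefore gives $\E[X_i\mid\mathcal K_i]\le0.1$.

Apply the Azuma--Hoeffding inequality once in decreasing and once in increasing order of $i$:
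\[
\Prob\Big(\sum_iX_i>0.3b\Big)\le e^{-0.08b},\qquad
\Prob\Big(\sum_i(q_i-X_i)>0.2b\Big)\le e^{-0.08b}.
\]
Outside these two events, $\sum_iq_i\le b/2$. A union bound over $\mathcal G$ finishes the proof. \qed

\section{Proof of Theorem~\ref{main}}\label{app:main}
For $t\le t_1=6b$, both $tR(t)$ and $D(t)$ are at most $t\le\sqrt{6bt}$, which suffices. Assume from now on that $t>t_1$.

In epoch $j$, all cost functions belong to
\[
\mathcal G_j=\big\{(8+\hat f_{t_{j-1}}+w_{t_{j-1}}-8w)/10:\ w\in\mathcal B\big\}.
\]
This family is determined by the first $t_{j-1}$ rounds. Given those rounds, the window and all later inputs are i.i.d. Lemmas~\ref{bags} and~\ref{pools} therefore apply conditionally to $\mathcal G_j$.

\emph{Step 1: the averaged plans are good.}
Call a bag of epoch $j$ \emph{bad} if the conclusion of Lemma~\ref{bags} fails for some $g\in\mathcal G_j$. A bag formed from fixed rounds after $t_{j-1}$ is bad with probability at most $|\mathcal B|e^{N\iota-b/2}\le e^{-5\iota}$.

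Every collection $\cE_s$ that could occur is specified by a pool length, a starting round and a current round. There are at most $T^3$ possibilities. By Markov's inequality and a union bound, with probability at least $1-T^4e^{-5\iota}$ each of them has at most a fraction $1/T$ of bad bags. On this event, at every step of every trial with cost $g$,
\begin{equation}\label{good}
\bar g_s\le\Lambda(g)+4/\sqrt\ell,\qquad \bar x_{s,n}\ge\beta-4/\sqrt\ell\quad\text{for all }n .
\end{equation}

\emph{Step 2: each epoch has at most $32b$ trials.}
The property in Lemma~\ref{pools} holds for $\mathcal G_j$ except with probability $2|\mathcal B|e^{-0.08b}\le2e^{-\iota}$. Whether it holds is decided before the epoch begins. Suppose it does. The cost function of a trial is fixed when the trial starts, while its pool index, inputs and internal randomness are fresh. So each trial fails with probability at most $1/2$ given the past. Interrupting a trial can only lower this probability.

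The epoch has $6b\ell$ rounds, so at most $6b$ trials run to full length. By Lemma~\ref{conf}, at most $b$ are interrupted by a change of bonus. At most one is interrupted by the end of the epoch or the horizon. Hence at most $8b$ trials do not fail.

If there are more than $32b$ trials, then at least $24b$ of the first $32b$ fail. By the Azuma--Hoeffding inequality this has probability at most $e^{-4b}\le e^{-\iota}$. There are at most $T$ epochs. The exceptional events of Steps 1 and 2 and of Lemma~\ref{conf} thus have total probability at most $T^4e^{-5\iota}+3Te^{-\iota}+\delta/2\le\delta$. We exclude them from now on.

\emph{Step 3: each trial loses little.}
Every coordinate of $y_s$ is at most one in absolute value. So $\|Y_s-Y_r\|_\infty\le5\sqrt\iota$ throughout a trial, including a step at which it fails. Together with (\ref{tally}) and (\ref{good}), this shows that on any initial segment of the trial,
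\begin{align*}
\sum_s\big(g(\xi_s,U_s,S_s)-\Lambda(g)\big)&\le5\sqrt{\ell\iota}+4\sqrt\ell,\\
\sum_s\big(\beta-\mathbf 1\{n\in S_s\}\big)&\le5V\sqrt{\ell\iota}+4\sqrt\ell .
\end{align*}
The set $U_s$ differs from the true previous set in at most $40\sqrt\ell(1+\sqrt m/V)+2$ steps, counting the first step and a failing step. Each of these changes the cost by at most one.

The epochs begun by round $t$ have doubling values of $\ell$ with $b\ell\le t$. So the sum of $32b\sqrt\ell$ over them is $O(\sqrt{bt})$. We now return to global round numbers. Using $\sqrt{\iota b}=O(d\iota\sqrt N)$ and $t_1\le\sqrt{6bt}$, we get
\[
D(t)\le t_1+O(V\sqrt{\iota bt})=O(Vd\iota\sqrt{Nt}),
\]
which is the second bound of the theorem. Since $\bar f_s=10g_s-8$, we also get
\begin{equation}\label{sched}
\sum_{s=t_1+1}^t\bar f_s(\omega_s,S_{s-1},S_s)\le\sum_{s=t_1+1}^t\Lambda(\bar f_s)+O\Big(d\iota\Big(1+\frac{\sqrt m}V\Big)\sqrt{Nt}\Big).
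\end{equation}

\emph{Step 4: from the surrogate to the true cost.}
A round $s$ of epoch $j$ has $\lceil s/4\rceil\le t_{j-1}$. By Lemma~\ref{conf} and the monotonicity of the widths, we have pointwise
\begin{equation}\label{sandwich}
f-8\tilde w_s\ \le\ \bar f_s\ \le\ f+2w_{\lceil s/4\rceil}-8w_s .
\end{equation}
Each index occurs at most four times as $\lceil s/4\rceil$. Hence $\sum_{s\le t}2w_{\lceil s/4\rceil}\le8\sum_{s\le t}w_s$, and so pointwise
\[
\sum_{s=t_1+1}^t\bar f_s\le(t-t_1)f+8t_1 .
\]
By (\ref{super}) and the monotonicity of $\Lambda$,
\[
\sum_{s=t_1+1}^t\Lambda(\bar f_s)\le(t-t_1)\OPT+1+8t_1 .
\]
Insert this in (\ref{sched}), use the left inequality of (\ref{sandwich}), and charge one for each of the first $t_1$ rounds. This gives
\[
tR(t)\le9t_1+1+8\sum_{s\le t}\tilde w_s(\omega_s,S_{s-1},S_s)+O\Big(d\iota\Big(1+\frac{\sqrt m}V\Big)\sqrt{Nt}\Big).
\]
Lemma~\ref{conf} and $t_1\le\sqrt{6bt}$ now give the first bound of the theorem. \qed

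\section{Proof of Theorem~\ref{lower}}\label{app:lower}
(a) Let all contexts equal $1$, and put $\Delta=\frac16\sqrt{(N-m)/T}$. There are $m-1$ clients with time $0$ and one with time $1/2$, and these are always available. The other $N-m$ are test clients. Their times are Bernoulli with means $\frac12\pm\Delta$, with independent uniform signs. In each round exactly one test client, chosen uniformly, is available.

The optimal cost of a round is the smaller of $1/2$ and the mean of its test client. Including that client loses at least $\Delta$ if its sign is positive, and excluding it loses $\Delta$ if its sign is negative.

Condition on the current test client and on all other signs. That client was available in at most $T/(N-m)$ earlier rounds in expectation, and $\kl(\frac12+\Delta,\frac12-\Delta)\le16\Delta^2$. The laws of the history under its two signs thus have relative entropy at most $16\Delta^2T/(N-m)<1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The decision is therefore wrong with probability at least $1/4$ in every round. Averaged over the signs, $\E R(T)\ge\Delta/4$.

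(b) Let $m=1$, $\beta=1/2$ and $S_0=\emptyset$, with both clients always available. A client needs time $1$ when cold and $0$ when warm. Alternating runs of lengths $1,2,3,\dots$ are fair and have average cost tending to zero, so $\OPT=0$.

Put $D^*=\max_{t\le T}D(t)$. The difference between the two participation counts stays in $[-2D^*,2D^*]$, so no run is longer than $4D^*$. Each run begins with a cold start. Hence $TR(T)\ge T/(4D^*)$.

(c) Take a graph on $v$ vertices and a clique size $q\ge2$. The clients are the edges, all always available, with $m=\binom q2$ and $\beta=0$. The input is a uniform vertex, and
\[
\tau_{t,n}=\tfrac12\mathbf 1\{\omega_t\text{ is an endpoint of }n\}+\tfrac12\mathbf 1\{n\notin S_{t-1}\}.
\]
Changing the set costs at least $1/2$. So for $t\ge2$, the conditional expected cost of round $t$ is at least the number of vertices covered by $S_{t-1}$, divided by $2v$. Any $m$ edges cover at least $q$ vertices, with equality only for a $q$-clique.

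If a $q$-clique exists, then $\OPT\le q/(2v)$. Let $z$ be the probability that the algorithm never selects one. Then $\E R(T)\ge z/(2v)-1/T$. The assumed guarantee forces $z\le1/2$ for some $T$ polynomial in $v$. Checking every selected set then gives a randomized polynomial-time algorithm with one-sided error for the clique problem. \qed

\end{document}
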